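\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\fm}{f_{\mathrm m}}
\newcommand{\fq}{f_{\mathrm q}}
\newcommand{\dd}{\,\mathrm d}

\title{Mind the Grid: A Convexity Proof of Approximate\\ Differential Privacy for Mixtures of Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{LSW} that certifies $(\varepsilon,\delta)$-differential privacy (DP) of the multi-Gaussian mechanism by testing a finite grid of shifts. The proof rests on one observation: the probability of an event, viewed as a function of the shift, becomes convex when multiplied by the exponential of a quadratic. It takes no derivative, evaluates no integral, and needs no auxiliary lemma. It also proves more, allowing a grid spacing of order $\sqrt\delta$ in place of $\delta$. We then give self-contained proofs of the companion results, namely the privacy of the quasi-Gaussian mechanism and the advantage of both mechanisms over the analytic Gaussian mechanism for large $\varepsilon$. The original argument for the former depends on a monotonicity lemma that we show to be false; ours recovers the theorem as stated.
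\end{abstract}

\section{Introduction}\label{sec:intro}
Differential privacy (DP, \citealt{DMNS}) limits how much a released statistic can reveal about any one individual. In its approximate form \citep{DKMMN}, a randomized algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP when
\[
\mathbb P[\mathcal A(D)\in A]\;\le\; e^\varepsilon\,\mathbb P[\mathcal A(D')\in A]+\delta
\]
for all neighboring databases $D,D'$ and all events $A$. We consider \emph{additive noise mechanisms} $\mathcal A(D)=q(D)+\tilde X$, where the real-valued query $q$ changes by at most $\Delta$ between neighbors. We call such a mechanism $(\varepsilon,\delta)$-DP if the inequality holds for every query with this sensitivity.

Proving privacy then amounts to comparing the law of $\tilde X$ with each of its translates by at most $\Delta$. For Gaussian noise the largest shift is the worst one, and this leads to the exact calibration known as the \emph{analytic Gaussian mechanism} \citep{BW}. \citet{Vinterbo} gives an exact condition for all symmetric log-concave densities, and \citet{WBP} prove monotonicity in the shift for a family of radially nonincreasing densities. However, the numerically optimal distributions of \citet{SLW} are multimodal. For such noise an intermediate shift may be the worst, because it can place peaks over valleys.

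\citet{LSW} imitate these optimal distributions with explicit mixtures of Gaussians. Their main privacy result (their Theorem~3.2) handles the intermediate shifts: it suffices to test a fine grid of them against a slightly reduced value of $\delta$. We give a simpler proof of this result, and the same proof shows that a much coarser grid is enough.

Section~\ref{sec:motivation} explains the idea and its relation to earlier work. Section~\ref{sec:mG} states the main theorem, and Section~\ref{sec:qG} treats the second mechanism of \citet{LSW}. Section~\ref{sec:numerical} compares grid sizes, and Section~\ref{sec:conclusions} concludes. Notation and proofs are in the appendices. The complete proof of the main theorem is Appendix~\ref{app:main}, which uses only the restatement of the DP definition in Appendix~\ref{app:notation}.

\section{Motivation, Approach, and Limitations}\label{sec:motivation}
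The only earlier proof of the main theorem that we know is that of \citet[Appendix~B.4]{LSW}. It \textit{(i)} writes the difference of two translates as an integral of the derivative of the density, \textit{(ii)} exchanges the order of integration, \textit{(iii)} bounds the $L^1$ norm of the derivative through a Gaussian absolute moment, and \textit{(iv)} uses the resulting Lipschitz estimate to round each shift to the nearest grid point.\footnote{As printed, step \textit{(iv)} replaces $e^\varepsilon$ by $1$ before invoking a hypothesis that contains $e^\varepsilon$. Keeping the factor repairs this, and our comparison is with the repaired argument.} One could obtain the Lipschitz estimate from the formula for the total variation distance between two Gaussians instead. Either way, one has to estimate the distance between two translates, and one pays an error linear in the grid spacing.

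We estimate no such distance. All components of the mixture have the same variance $\sigma^2$, so their exponents contain the same term $-t^2/(2\sigma^2)$ in the shift $t$. A single multiplier cancels this term in all of them and leaves a positive combination of exponentials, which is convex in $t$. We choose the multiplier to equal $1$ at two consecutive grid points. It is then close to $1$ between them, with an error quadratic in the spacing, and the theorem follows because a convex function on an interval is largest at an endpoint.

The convexity property is not new. It is a form of the semi-log-convexity of Gaussian convolutions, which is central to the work of \citet{EL} on Talagrand's convolution conjecture. Moreover, \citet[Lemma~B.4]{LSW} use a version of it, for Gaussians whose means are $\Delta$ apart, in their analysis of large $\varepsilon$. Our contribution is to see that, applied to a single grid cell, it is the entire proof of the grid theorem.

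The argument does not depend on the particular means or weights, but it does use the common variance. The proofs of the companion results are independent of it, and the one for the quasi-Gaussian privacy theorem is longer. We propose no new mechanism and do not revisit the experiments of \citet{LSW}.

\section{Mixtures of Gaussians}\label{sec:mG}
We first recall the noise distribution.

\begin{definition}[multi-Gaussian mixture; \citealt{LSW}]\label{def:mG}
Let $\varepsilon,\Delta,\sigma>0$ and let $K\ge0$ be an integer. The \emph{multi-Gaussian mixture} has density
\begin{equation}\label{eq:mG}
\fm(x)=\frac1{c_K}\sum_{k=-K}^K e^{-|k|\varepsilon}\exp\left(-\frac{(x-k\Delta)^2}{2\sigma^2}\right),
\end{equation}
where $c_K$ makes the total mass equal to $1$.
\end{definition}

The grid $\{0,\beta,2\beta,\ldots,\Delta\}$ below consists of $\Delta$ and the multiples of $\beta$ in $[0,\Delta]$, so $\beta$ need not divide $\Delta$.

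\begin{theorem}[multi-Gaussian mechanism]\label{thm:mG}
Let $\delta,\eta\in(0,1)$ and $0<\beta\le\sigma\sqrt{8\eta\delta}$. Suppose that
\begin{equation}\label{eq:grid}
\int_{-\infty}^\infty\min\{e^\varepsilon\fm(x)-\fm(x+\varphi),0\}\dd x+(1-\eta)\delta\ge0
\qquad\forall\varphi\in\{0,\beta,2\beta,\ldots,\Delta\}.
\end{equation}
Then adding noise with density $\fm$ is $(\varepsilon,\delta)$-DP.
\end{theorem}

Theorem~3.2 of \citet{LSW} is this statement for $\beta\le\sqrt{2\pi}\,\eta\sigma\delta$. It is a special case, since $2\pi<8$ and $\eta\delta<\sqrt{\eta\delta}$. If a small increase in $\varepsilon$ is acceptable, the same proof removes $\delta$ from the spacing altogether.

\begin{corollary}\label{cor:free}
Let $\delta,\eta\in(0,1)$. If \eqref{eq:grid} holds for some $0<\beta\le\sigma\sqrt{8\eta}$, then adding noise with density $\fm$ is $(\varepsilon+\eta,\delta)$-DP.
\end{corollary}

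The next result shows that the mixture improves on a single Gaussian when privacy is low. It is Proposition~3.3 of \citet{LSW}, whose proof takes $K=1$ and expands the analytic Gaussian calibration asymptotically. We replace the expansion by a test on one half-line.

\begin{proposition}\label{prop:mG}
Fix $\delta\in(0,1/2)$ and $K\ge1$. For all sufficiently large $\varepsilon$, the multi-Gaussian mechanism with $\sigma=\Delta/\sqrt{2\varepsilon}$ is $(\varepsilon,\delta)$-DP, and its noise power $\mathbb E[\tilde X^2]$ is strictly below that of the analytic Gaussian mechanism.
\end{proposition}

\section{Quasi-Gaussian Mixtures}\label{sec:qG}
The second mechanism of \citet{LSW} is calibrated without a grid.

\begin{definition}[quasi-Gaussian mixture; \citealt{LSW}]\label{def:qG}
Let $\varepsilon,\Delta,\sigma>0$. The \emph{quasi-Gaussian mixture} has density
\begin{equation}\label{eq:qG}
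\fq(x;\sigma)=\frac{e^\varepsilon}{c}\exp\left(-\frac{x^2}{2\sigma^2}\right)+\frac1c\exp\left(-\frac{(|x|-\Delta)^2}{2\sigma^2}\right),
\end{equation}
where $c=\sqrt{2\pi}\,\sigma\,(e^\varepsilon+2\Phi(\Delta/\sigma))$.
\end{definition}

\begin{theorem}[quasi-Gaussian mechanism]\label{thm:qG}
For $\delta\in(0,1)$, put
\[
h_1(\sigma)=e^{2\varepsilon}\Phi\left(-\frac{\varepsilon\sigma}\Delta-\frac\Delta\sigma\right)-\Phi\left(-\frac{\varepsilon\sigma}\Delta+\frac\Delta\sigma\right),
\qquad
h_2(\sigma)=\left(e^\varepsilon+2\Phi\left(\frac\Delta\sigma\right)\right)\delta .
\]
Let $\sigma_1=\inf\{\sigma>0:h_1(\sigma)+h_2(\sigma)\ge0\}$, and let $\sigma_2$ be the least $\sigma>0$ with
\begin{equation}\label{eq:ratio}
\max_{x\in[0,\Delta]}\fq(x;\sigma)\Big/\min_{x\in[0,\Delta]}\fq(x;\sigma)\;\le\;e^\varepsilon .
\end{equation}
For $\sigma\ge\sigma_2$, adding noise with density $\fq(\cdot\,;\sigma)$ is $(\varepsilon,\delta)$-DP if and only if $\sigma\ge\sigma_1$.
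\end{theorem}

The value $\sigma_2$ exists because the ratio in \eqref{eq:ratio} is continuous in $\sigma$ and has limits $\infty$ and $1$ as $\sigma\downarrow0$ and $\sigma\to\infty$. The ``if'' part is Theorem~4.2 of \citet{LSW}. Their proof uses \eqref{eq:ratio} at every $\sigma\ge\sigma_2$, which is justified by their Lemma~4.5, asserting that the ratio is nonincreasing in $\sigma$. That assertion is false: for $\Delta=1$ and $e^\varepsilon=1.2$, condition \eqref{eq:ratio} holds at $\sigma=1/2$ and fails at $\sigma=1/\sqrt3$ (Appendix~\ref{app:counter}). We use the following weaker property, which comes from a change of scale and avoids their case analysis of the extrema.

\begin{lemma}\label{lem:valley}
If $\sigma\ge\sigma_2$, then every local minimizer $v\ne0$ of $\fq(\cdot\,;\sigma)$ satisfies $e^\varepsilon\fq(v;\sigma)\ge\max_{x\in\mathbb R}\fq(x;\sigma)$.
\end{lemma}

This is enough to show that the largest shift is the worst one.

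\begin{lemma}\label{lem:shift}
If $\sigma\ge\sigma_2$, then $\int_{-\infty}^\infty(\fq(x;\sigma)-e^\varepsilon\fq(x+\varphi;\sigma))^+\dd x$ is maximized over $\varphi\in[0,\Delta]$ at $\varphi=\Delta$.
\end{lemma}

Theorem~\ref{thm:qG} follows by evaluating this integral at $\varphi=\Delta$. Finally, our proof of Proposition~\ref{prop:mG} also yields Proposition~4.7 of \citet{LSW}.

\begin{proposition}\label{prop:qG}
Fix $\delta\in(0,1/2)$. For all sufficiently large $\varepsilon$, the scale $\sigma=\Delta/\sqrt{2\varepsilon}$ is at least $\max\{\sigma_1,\sigma_2\}$, and the quasi-Gaussian mechanism with this or any smaller scale has noise power strictly below that of the analytic Gaussian mechanism.
\end{proposition}

\section{Numerical Illustration}\label{sec:numerical}
Checking \eqref{eq:grid} takes one numerical integral for each of the $\lceil\Delta/\beta\rceil$ nonzero grid points. Table~\ref{tab:grid} evaluates this count at the largest spacing that each result permits. The entries come from the formulas and are not measured runtimes.

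\begin{table}[ht]
\centering
\caption{Number of integrals needed to check \eqref{eq:grid} for $\sigma=\Delta/4$ and $\eta=0.01$.}\label{tab:grid}
\smallskip
\begin{tabular}{llrrr}
\toprule
Result & Guarantee & $\delta=10^{-2}$ & $\delta=10^{-4}$ & $\delta=10^{-6}$\\
\midrule
\citet{LSW} & $(\varepsilon,\delta)$ & $1.6\cdot10^4$ & $1.6\cdot10^6$ & $1.6\cdot10^8$\\
Theorem~\ref{thm:mG} & $(\varepsilon,\delta)$ & $142$ & $1{,}415$ & $14{,}143$\\
Corollary~\ref{cor:free} & $(\varepsilon+0.01,\delta)$ & $15$ & $15$ & $15$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusions}
The grid certificate for the multi-Gaussian mechanism follows from the convexity of the exponential function, and it remains valid on a much coarser grid than was known. The quasi-Gaussian guarantee also holds as originally stated, despite the failure of the lemma behind it. In particular, any scale satisfying \eqref{eq:ratio} can safely be used in place of $\sigma_2$, although monotonicity can no longer be invoked to conclude that bisection finds the least one. A natural next question is whether the worst shift of the multi-Gaussian mixture can be located directly, which would make the grid unnecessary.

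\begin{thebibliography}{8}
\bibitem[Balle \& Wang(2018)]{BW}
Balle, B. and Wang, Y.-X. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. In \emph{International Conference on Machine Learning}, 2018.

\bibitem[Dwork et~al.(2006a)]{DKMMN}
Dwork, C., Kenthapadi, K., McSherry, F., Mironov, I., and Naor, M. Our data, ourselves: Privacy via distributed noise generation. In \emph{EUROCRYPT}, 2006a.

\bibitem[Dwork et~al.(2006b)]{DMNS}
Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. In \emph{Theory of Cryptography Conference}, 2006b.

\bibitem[Eldan \& Lee(2018)]{EL}
Eldan, R. and Lee, J.~R. Regularization under diffusion and anticoncentration of the information content. \emph{Duke Mathematical Journal}, 167(5):969--993, 2018.

\bibitem[Liu et~al.(2026)]{LSW}
Liu, H., Selvi, A., and Wiesemann, W. Mind the gap: Mixtures of Gaussians in approximate differential privacy. In \emph{International Conference on Machine Learning}, 2026. Numbering refers to arXiv:2605.28078 (May 2026).

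\bibitem[Selvi et~al.(2025)]{SLW}
Selvi, A., Liu, H., and Wiesemann, W. Differential privacy via distributionally robust optimization. \emph{Operations Research}, 2025.

\bibitem[Vinterbo(2022)]{Vinterbo}
Vinterbo, S.~A. Differential privacy for symmetric log-concave mechanisms. arXiv:2202.11393, 2022.

\bibitem[Wei et~al.(2026)]{WBP}
Wei, Y., Bienstock, A., and Polychroniadou, A. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. In \emph{International Conference on Machine Learning}, 2026. arXiv:2606.08681.
\end{thebibliography}

\appendix
\section{Notation}\label{app:notation}
We write $\Phi$ for the standard Gaussian cdf and $z^+=\max\{z,0\}$. Every noise density $f$ in this paper is even. After a translation and possibly a reflection, two neighboring query values are therefore $q(D')=0$ and $q(D)=-\varphi$ with $\varphi\in[0,\Delta]$, and the definition of $(\varepsilon,\delta)$-DP reads
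\begin{equation}\label{eq:DP}
\int_A f(x+\varphi)\dd x\;\le\;e^\varepsilon\int_A f(x)\dd x+\delta
\qquad\text{for all Borel sets }A\text{ and all }\varphi\in[0,\Delta].
\end{equation}
For the companion results, we maximize over $A$ and substitute $x\mapsto-x-\varphi$. This turns \eqref{eq:DP} into the equivalent condition
\begin{equation}\label{eq:H}
H(\varphi):=\int_{-\infty}^\infty\big(f(x)-e^\varepsilon f(x+\varphi)\big)^+\dd x\;\le\;\delta\qquad\forall\varphi\in[0,\Delta].
\end{equation}

\section{Proofs for Section~\ref{sec:mG}}
\subsection{Proof of Theorem~\ref{thm:mG}}\label{app:main}
Fix a Borel set $A$ and a shift $\varphi\in[0,\Delta]$. Let $a<b$ be consecutive grid points with $\varphi\in[a,b]$, and define
\[
p(t)=\int_A\fm(x+t)\dd x,\qquad w(t)=\exp\left(\frac{(t-a)(t-b)}{2\sigma^2}\right).
\]
In each summand of $w(t)\fm(x+t)$ the $t^2$ terms in the exponent cancel, leaving the exponential of an affine function of $t$. Sums and integrals of convex functions are convex, so $wp$ is convex. Therefore
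\begin{equation}\label{eq:chain}
p(\varphi)-\eta\delta\;\le\;w(\varphi)\,p(\varphi)\;\le\;\max\{p(a),p(b)\}\;\le\;e^\varepsilon p(0)+(1-\eta)\delta .
\end{equation}
Here, the first inequality holds because $0\le p\le1$ and $w(\varphi)\ge e^{-\beta^2/(8\sigma^2)}\ge1-\eta\delta$. The second is the convexity of $wp$ together with $w(a)=w(b)=1$. The third is hypothesis \eqref{eq:grid} at $a$ and $b$, since $\int_A u\ge\int_{\mathbb R}\min\{u,0\}$ for any integrable $u$. Adding $\eta\delta$ to both ends gives \eqref{eq:DP}. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:free}}
The last two inequalities of \eqref{eq:chain} hold for any spacing, and now $w(\varphi)\ge e^{-\eta}$. Hence $p(\varphi)\le e^{\varepsilon+\eta}p(0)+e^\eta(1-\eta)\delta\le e^{\varepsilon+\eta}p(0)+\delta$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:mG}}\label{app:better}
The choice of scale, and the idea of dominating the density up to a remainder of small mass, come from \citet[Lemma~B.5]{LSW}. Rescale so that $\Delta=1$, and put $g(x)=e^{-x^2/(2\sigma^2)}=e^{-\varepsilon x^2}$. The noise density is proportional to
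\begin{equation}\label{eq:split}
F=e^\varepsilon g+R,\qquad\text{where}\quad g(x-1)\;\le\;R(x)\;\le\sum_{0<|k|\le K}g(x-k).
\end{equation}
Since $\int F\ge e^\varepsilon\int g$, the part $R$ carries probability at most $2Ke^{-\varepsilon}$, and
\begin{equation}\label{eq:power}
\mathbb E[\tilde X^2]\;\le\;V:=\sigma^2+2K(K^2+\sigma^2)e^{-\varepsilon}.
\end{equation}

Let $\varphi\in[0,1]$. If $2x+\varphi\ge1$, then $|x+\varphi-1|\le|x|$, so $g(x)\le R(x+\varphi)$. Otherwise $(x+\varphi)^2-x^2\le1$, so $g(x)\le e^\varepsilon g(x+\varphi)$. In both cases $g(x)\le F(x+\varphi)$, which gives $F(x)-e^\varepsilon F(x+\varphi)\le R(x)$. Thus $H(\varphi)\le2Ke^{-\varepsilon}$. For large $\varepsilon$ this proves \eqref{eq:H}, and also \eqref{eq:grid} for any fixed $\eta$.

Now suppose that centered Gaussian noise with variance at most $V$ is $(\varepsilon,\delta)$-DP. Comparing the query values $1$ and $0$ on the event $[1,\infty)$ yields
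\[
\delta\;\ge\;\tfrac12-e^\varepsilon\Phi\big(-1/\sqrt V\big)\;\ge\;\tfrac12-\sqrt V\,e^{\varepsilon-1/(2V)},
\]
where the second inequality is the tail bound $\Phi(-z)\le e^{-z^2/2}/z$ for $z>0$. As $V=1/(2\varepsilon)+\mathcal O(e^{-\varepsilon})$, both $V$ and $\varepsilon-1/(2V)$ tend to $0$ as $\varepsilon\to\infty$. The right-hand side thus tends to $1/2>\delta$, a contradiction for large $\varepsilon$. \hfill$\square$

\section{Proofs for Section~\ref{sec:qG}}
We rescale so that $\Delta=1$ and write
\[
s=\frac1{2\sigma^2},\qquad g(x)=e^{-sx^2},\qquad F(x)=c\,\fq(x;\sigma)=e^\varepsilon g(x)+g(|x|-1).
\]
The function $F$ is even, Lipschitz, and smooth away from $0$, with $F'(0+)>0$ and $F'<0$ on $[1,\infty)$. For $x\in[0,1/2]$ we have $F(x)-F(1-x)=(e^\varepsilon-1)(g(x)-g(1-x))\ge0$. Hence $F$ has a global maximizer $m\in(0,1/2]$.

\subsection{Proof of Lemma~\ref{lem:valley}}
By the properties above, we may assume $v\in(0,1)$. For $x>0$, let $r(x)=g(x-1)/F(x)=1/(1+e^{\varepsilon+s-2sx})$. Then
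\begin{equation}\label{eq:log}
(\log F)'=2s\,(r-x),\qquad(\log F)''=2s\,\big(2s\,r(1-r)-1\big).
\end{equation}
At a critical point $r(x)=x$, so the second-order conditions give $m(1-m)\le1/(2s)\le v(1-v)$. Writing $m=\frac12+\sigma^2z_m$ and $v=\frac12+\sigma^2z_v$, this says that $z_m^2\ge z_v^2$.

For any scale $\tau>0$ and any $z$ with $\frac12+\tau^2z\in[0,1]$, expanding the squares in \eqref{eq:qG} gives
\[
\fq\big(\tfrac12+\tau^2z;\tau\big)=C_\tau\,e^{-\tau^2z^2/2}\,\big(e^{\varepsilon-z/2}+e^{z/2}\big),
\]
with $C_\tau$ independent of $z$. For $0<\tau\le\sigma$, the points $\frac12+\tau^2z_m$ and $\frac12+\tau^2z_v$ lie in $[0,1]$, and
\[
Q(\tau):=\frac{\fq(\frac12+\tau^2z_m;\tau)}{\fq(\frac12+\tau^2z_v;\tau)}
\]
is a positive constant times $e^{-\tau^2(z_m^2-z_v^2)/2}$. It is thus nonincreasing, and $F(m)/F(v)=Q(\sigma)\le Q(\sigma_2)\le e^\varepsilon$ by \eqref{eq:ratio} at $\sigma_2$. \hfill$\square$

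\subsection{Proof of Lemma~\ref{lem:shift}}
Let $B_t=\{y:F(y-t)>e^\varepsilon F(y)\}$. For fixed $x$, the Lipschitz function $t\mapsto(F(x)-e^\varepsilon F(x+t))^+$ has derivative $-e^\varepsilon F'(x+t)\,\mathbf 1[x+t\in B_t]$ almost everywhere. Since $F'$ is integrable, Fubini's theorem gives
\[
H(1)-H(\varphi)=-\frac{e^\varepsilon}c\int_\varphi^1\int_{B_t}F'(y)\dd y\dd t .
\]
It suffices to show $\int_{B_t}F'\le0$ for each $t\in(0,1]$. To this end, let $U=\{y\in B_t\setminus\{0\}:F'(y)>0\}$. We offset the contribution of each $y\in U$ by that of $y+1$, using three facts.

\begin{itemize}
\item[\textit{(i)}] \emph{We have $y-t<0<y\le1/2$ and $F(0)<F(y)$.} Take any $z<y$ with $F(z)>F(y)$. As $F'(y)>0$, the minimum of $F$ on $[z,y]$ is attained at an interior point $v$, and $F(v)<F(y)<e^{-\varepsilon}F(m)$. Lemma~\ref{lem:valley} forces $v=0$, so $z<0<y$ and $F(0)<F(y)$. This applies to $z=y-t$. It would also apply to $z=m>0$ if $m<y$, so $y\le m\le1/2$.

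\item[\textit{(ii)}] \emph{We have $y+1\in B_t$.} For $x\in[-1,0]$, the ratio $F(x+1)/F(x)$ equals $(e^\varepsilon\lambda+1)/(e^\varepsilon+\lambda)$ with $\lambda=e^{-s(2x+1)}$. It increases in $\lambda$ and hence decreases in $x$. Together with \textit{(i)} and $F(y+1)\le F(1)$, this gives
\[
\frac{F(y-t+1)}{F(y-t)}\;\ge\;\frac{F(1)}{F(0)}\;\ge\;\frac{F(y+1)}{F(y)} .
\]
Multiplying by $F(y-t)>e^\varepsilon F(y)$ proves the claim.

\item[\textit{(iii)}] \emph{We have $F'(y)+F'(y+1)\le0$.} Indeed,
\begin{align*}
\frac{F'(y)+F'(y+1)}{2s}&=(1-y)g(1-y)-(e^\varepsilon+1)\,y\,g(y)-e^\varepsilon(1+y)g(1+y)\\
&\le g(1-y)-2y\,g(y)-g(1+y)\\
&=2g(y)\big(e^{-s}\sinh(2sy)-y\big)\;\le\;0,
\end{align*}
where the last step uses $\sinh(2sy)\le2y\sinh s\le ye^s$, valid by convexity since $0<2y\le1$.
\end{itemize}
Thus $U$ and $U+1$ are disjoint subsets of $B_t$ whose joint contribution to $\int_{B_t}F'$ is nonpositive. On the rest of $B_t$ we have $F'\le0$ almost everywhere. \hfill$\square$

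\subsection{Proof of Theorem~\ref{thm:qG}}
By Lemma~\ref{lem:shift}, condition \eqref{eq:H} is equivalent to $H(1)\le\delta$. The integral and the derivative below also appear in \citet[Appendices~C.5 and~C.6]{LSW}; we derive them for completeness.

For $x<0$, the bound $g(|x+1|-1)\ge g(x)$ gives $e^\varepsilon F(x+1)\ge g(x+1)+e^\varepsilon g(x)=F(x)$, so these points do not contribute to $H(1)$. For $x\ge0$ we have $F(x)-e^\varepsilon F(x+1)=g(x-1)-e^{2\varepsilon}g(x+1)$, which is positive exactly when $x>\varepsilon\sigma^2$. Hence
\[
H(1)=\frac1c\int_{\varepsilon\sigma^2}^\infty\big(g(x-1)-e^{2\varepsilon}g(x+1)\big)\dd x=\frac{-h_1(\sigma)}{e^\varepsilon+2\Phi(1/\sigma)},
\]
and $H(1)\le\delta$ if and only if $h_1(\sigma)+h_2(\sigma)\ge0$.

Finally, let $k(u)=h_1(1/u)+h_2(1/u)$ for $u>0$. The identity $e^{2\varepsilon}\Phi'(u+\varepsilon/u)=\Phi'(u-\varepsilon/u)$ yields
\[
k'(u)=2\delta\,\Phi'(u)-2\Phi'(u-\varepsilon/u)=2\Phi'(u)\left(\delta-e^{\varepsilon-\varepsilon^2/(2u^2)}\right).
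\]
The last factor changes sign once, from positive to negative. So $k$ starts from $k(0+)=(e^\varepsilon+1)\delta>0$, increases, and then decreases. The set $\{u:k(u)\ge0\}$ therefore has the form $(0,u_1]$ or $(0,\infty)$, which means that $h_1(\sigma)+h_2(\sigma)\ge0$ if and only if $\sigma\ge\sigma_1$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:qG}}
The function $F$ has the form \eqref{eq:split} with $K=1$ and $R(x)=g(|x|-1)$, so Appendix~\ref{app:better} applies unchanged. It gives privacy and the comparison of noise powers at $\sigma=1/\sqrt{2\varepsilon}$. The comparison extends to smaller scales, since \eqref{eq:power} holds for every $\sigma$ and $V$ increases with $\sigma$. At $\sigma=1/\sqrt{2\varepsilon}$, each summand of $F$ varies by a factor $e^\varepsilon$ on $[0,1]$, so \eqref{eq:ratio} holds and $\sigma\ge\sigma_2$. The ``only if'' part of Theorem~\ref{thm:qG} then gives $\sigma\ge\sigma_1$. \hfill$\square$

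\subsection{The ratio condition is not monotone in $\sigma$}\label{app:counter}
Let $e^\varepsilon=1.2$. For $\sigma=1/2$ we have $s=2$, so $\log F$ is concave on $[0,1]$ by \eqref{eq:log}. The minimum of $F$ on $[0,1]$ is thus at an endpoint and equals $F(1)=1+1.2e^{-2}>1.162$. Moreover, $F(0.2)=1.2e^{-0.08}+e^{-1.28}<1.386$ and $r(0.2)=0.2006\ldots$, so that $|(\log F)'(0.2)|<0.003$. The tangent line of $\log F$ at $0.2$ gives
\[
\max_{[0,1]}F\;<\;1.386\,e^{0.003}\;<\;1.391\;<\;1.2\cdot1.162,
\]
so \eqref{eq:ratio} holds. For the larger scale $\sigma=1/\sqrt3$ we have $s=3/2$ and
\[
F(1/3)=1.2e^{-1/6}+e^{-2/3}\;>\;1.529\;>\;1.2\cdot1.268\;>\;1.2\,(1+1.2e^{-3/2})=e^\varepsilon F(1),
\]
so \eqref{eq:ratio} fails. The proof of monotonicity in \citet[Appendix~C.8]{LSW} omits the second summand of \eqref{eq:qG} when it evaluates $\fq(\Delta;\sigma)$.

\end{document}
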